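\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\be}{\mathbf{e}}
\allowdisplaybreaks

\title{Consistent identification of diffusively coupled linear networks with hidden nodes and unknown topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusively coupled linear networks are described by symmetric polynomial matrices, which can be estimated consistently when all nodes are measured. This paper proves consistency in the presence of hidden nodes, which are neither measured nor excited, when both their number and the topology are unknown. The nodes are assumed to have a common order that exceeds the order of the couplings, one node is both measured and excited, and the true network is connected and passes a linear rank test. For almost all component values and under persistent excitation, a penalized prediction error estimate over a compact set of stable models that contains the true one recovers the number of nodes, the topology, and the dynamics. Only the numbering and the scale of the hidden nodes remain free. A graph condition that implies the rank test is also derived. It shows, for instance, that large rectangular mass-spring-damper lattices require a single excitation and a number of sensors that depends only on the dimension of the lattice.
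\end{abstract}

\section{Introduction}

\subsection{Dynamic networks}
Mechanical structures, electrical circuits, and power grids are built from components that respond to the difference between two node signals. The standard example is a mass-spring-damper network,
\begin{equation}\label{eq:msd}
\mathsf{M}\ddot w(t)+\mathsf{D}\dot w(t)+\mathsf{K}w(t)=u(t),
\end{equation}
with positions $w(t)$, forces $u(t)$, a diagonal mass matrix $\mathsf{M}$, and symmetric matrices $\mathsf{D}$ and $\mathsf{K}$. The nonzero off-diagonal entries form an undirected graph, the topology.

In a large network, sensors and actuators can usually be attached to a few nodes only. We call the other nodes \emph{hidden}. The question is whether the hidden part can still be reconstructed from data.

\subsection{Network identification}
Kivits and Van den Hof \cite{KV} developed a prediction error method for diffusively coupled networks of arbitrary order. Their main theorem gives consistent estimates of the dynamics and the topology from a single excitation signal, provided that \emph{all} nodes are measured. They leave partial measurement open \cite[Sec.~VII-B]{KV}.

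Several results reduce the instrumentation. For \eqref{eq:msd}, it is enough that every node carries a sensor or an actuator and that one node carries both \cite{DA}. Identifiability conditions for mixed arrangements of sensors and actuators in the polynomial framework are given in \cite{KVp}, and a local part of a network is estimated from nearby measurements in \cite{KVl}. For directed networks of transfer functions with known topology, conditions in terms of vertex disjoint paths are available \cite{HGB}, but every node has to be measured or excited \cite{BGH}.

Hidden nodes are allowed in \cite{BM,vW}, which treat symmetric first order models with a known graph and known signs. There the accessible nodes form a zero forcing set. On a $k\times k$ lattice, such a set has at least $k$ nodes \cite{AIM}. The extension to higher orders in \cite{vW} assumes identical and known node dynamics.

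Two obstacles stand in the way of a general result. First, if the topology is free, then many networks explain the same partial measurements \cite{PCW,GL}. Second, even for a known topology, there can be several isolated solutions. This happens for damped chains \cite{RE} and for directed networks \cite{Ha}. An injective Jacobian therefore does not yield consistency.

\subsection{Research objective and contribution}
The objective is to extend the consistency theorem of \cite{KV} to networks with hidden nodes, while retaining its ability to find the topology. We assume that all nodes have the same order $n$, that the couplings have lower order, that the excitations enter directly at known nodes, and that one excited node is measured. The results hold for almost all component values, and up to the numbering and scale of the hidden nodes.

The central result is that a connected network is \emph{globally} identifiable if a Jacobian-type map stays injective when the coupling orders are raised by one. The network is then the only explanation of the data among all networks of order $n$ that have no more parameters, whatever their topology and number of nodes. This leads to a consistent penalized estimator. We also give a graph condition for the rank test. It covers nonplanar and arbitrarily large networks with a bounded number of sensors. To our knowledge, the published results do not give consistency in this setting.

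Some ingredients are borrowed. The comparison of two unknown graphs through the varieties of their measurements follows Gortler, Theran, and Thurston \cite{GTT}. The growth bound in Lemma~\ref{lem:sheet} adapts the finiteness argument for the additive inverse eigenvalue problem \cite{Fr}. Deducing global uniqueness from an infinitesimal property of a slightly larger model has a precedent in tensor decomposition \cite{CM}, where the argument is different.

Sections~\ref{sec:phys} and \ref{sec:setup} introduce the networks and the estimator. Identifiability and consistency are proved in Section~\ref{sec:cons}. The graph condition follows in Section~\ref{sec:graph} and is applied in Section~\ref{sec:ex}. Section~\ref{sec:disc} examines the assumptions, and Section~\ref{sec:conc} concludes.

The entries of a polynomial matrix $A(s)$ are denoted by $a_{jk}$. The symbol $O(s^k)$ refers to expansions at $s=\infty$, and $[\,\cdot\,]_+$ is the polynomial part of such an expansion. For a monic polynomial $p=s^k+p_1s^{k-1}+\dots+p_k$, let $\langle p\rangle:=\max_\ell|p_\ell|^{1/\ell}$. Quasi-stationarity and the operator $\Eb$ are as in \cite{Lj}. The letter $C$ denotes constants that may change from line to line.

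\section{Physical network}\label{sec:phys}

\subsection{Higher order network}
Fix an order $n\geq1$. Following \cite{KV}, the node signals $w_1,\dots,w_L$ satisfy
\begin{equation}\label{eq:xy}
\sum_{\ell=0}^{n}\mathsf{x}_{jj,\ell}w_j^{(\ell)}
+\sum_{k\sim j}\sum_{\ell=0}^{n_{jk}}\mathsf{y}_{jk,\ell}\big[w_j^{(\ell)}-w_k^{(\ell)}\big]=u_j,
\end{equation}
where $k\sim j$ runs over the neighbors of $j$ and $\mathsf{y}_{jk,\ell}=\mathsf{y}_{kj,\ell}$. We assume that every node has a buffer $\mathsf{x}_{jj,n}>0$ and that $n_{jk}\leq n-1$, as in \eqref{eq:msd}. With $s=d/dt$, equation \eqref{eq:xy} reads $A(s)w=u$. The component values and the coefficients of $A$ determine each other linearly. The leading coefficient of $A$ is diagonal and nonsingular, which is an instance of the diagonality condition in \cite[Prop.~5]{KV}.

The nodes in $\mathcal{C}$ are measured and those in $\mathcal{R}$ are excited. Together they form the \emph{instrumented} set
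\[
\cI=\mathcal{C}\cup\mathcal{R}=\{1,\dots,m\},\qquad 1\in\mathcal{C}\cap\mathcal{R}.
\]
The choice $\mathcal{R}=\{1\}$, a single excitation, is always allowed. The nodes $j>m$ are hidden.

Let $P$ renumber and rescale the hidden nodes. Then $A$ and $P^\top AP$ have the same response on $\cI$. We remove the scaling by replacing each hidden $w_j$ with $\mathsf{x}_{jj,n}^{1/2}w_j$.

\begin{definition}[Network matrix]
A network matrix is a symmetric $L\times L$ polynomial matrix $A(s)$, $L\geq m$, with $\deg a_{jj}=n$ and $\deg a_{jk}\leq n-1$ for $j\neq k$, such that the leading coefficient $\mu_j$ of $a_{jj}$ equals $1$ for $j>m$. Two network matrices $A$ and $A'$ are \emph{equivalent} if $A=P^\top A'P$, where $P=\operatorname{diag}(I_m,P_0)$ and $P_0$ is a signed permutation matrix.
\end{definition}

\begin{definition}[Structure and genericity]
The structure $\sigma$ of a network matrix consists of $L$, the graph $G$ of its nonzero off-diagonal entries, and their degrees $n_{jk}$. Its number of parameters is
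\[
d(A)=d(\sigma):=m+nL+\sum_{\{j,k\}\in G}(n_{jk}+1).
\]
The set $\cA_\sigma$ consists of the complex $L\times L$ network matrices whose off-diagonal entries vanish outside $G$ and have degree at most $n_{jk}$ on $G$. A matrix in $\cA_\sigma$ is \emph{generic} if its $d(\sigma)$ free coefficients are algebraically independent over $\Q$.
\end{definition}

A generic matrix lies in every nonempty Zariski open subset of $\cA_\sigma$ that is defined over $\Q$. Outside a set of Lebesgue measure zero, the component values in \eqref{eq:xy} are algebraically independent, and the normalized matrix is then generic.

Let $E$ consist of the first $m$ columns of $I_L$, and put
\[
\Xi:=A^{-1}E,\quad T:=E^\top A^{-1}E,\quad \chi_A:=\frac{\det A}{\mu_1\cdots\mu_L}.
\]
The rows of $\Xi$ are denoted by $\xi_j$. The matrix $T$ is symmetric and strictly proper, and $\chi_A$ is monic of degree $nL$. The submatrix of $T$ with rows $\mathcal{C}$ and columns $\mathcal{R}$ is denoted by $T_{yr}(A)$.

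\subsection{Discretization}
As in \cite{KV}, the discrete-time model is obtained with the backward difference $s=(1-q^{-1})/T_s$, where $q^{-1}$ is the delay and $T_s$ the sampling interval. This substitution is invertible, so we keep the variable $s$. A real network matrix is \emph{stable} if $\det A((1-\zeta)/T_s)\neq0$ for $|\zeta|\leq1$.

\section{Identification set-up}\label{sec:setup}
Let $E_{\mathcal{C}}$ and $E_{\mathcal{R}}$ consist of the columns of $I_L$ indexed by $\mathcal{C}$ and $\mathcal{R}$.

\begin{definition}[Data generating system]\label{def:sys}
The data $(y,r)$ satisfy
\[
A^0(s)w(t)=E_{\mathcal{R}}r(t)+F(q)e(t),\qquad y(t)=E_{\mathcal{C}}^\top w(t),
\]
where
\begin{itemize}
\item $A^0$ is a stable network matrix;
\item $F$ is a proper and stable rational matrix;
\item $e$ is zero-mean white noise with finite covariance;
\item $r$ is deterministic, bounded, and quasi-stationary;
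\item all signals are zero for $t\leq0$.
\end{itemize}
\end{definition}

The disturbances may be correlated and may act on every node, including the hidden ones.

\subsection{Model set and prediction error}
Only an upper bound $\bar L$ on the number of nodes is assumed known.

\begin{definition}[Model set]\label{def:set}
The set $\Theta$ is a union, over $L=m,\dots,\bar L$, of compact sets of stable $L\times L$ network matrices. The noise models are monic real filters $H(q,\eta)$, with $\eta$ in a compact set. Both $H$ and $H^{-1}$ are analytic in $q^{-1}$ on a fixed disc of radius larger than one, and jointly continuous in $(q^{-1},\eta)$.
\end{definition}

No topology is imposed on $\Theta$, and the fixed noise model $H=I$ is allowed. The prediction error is
\[
\varepsilon(t,A,\eta)=H^{-1}(q,\eta)\big[y(t)-T_{yr}(A)r(t)\big].
\]

\subsection{Identification criterion}
For a weight $S\succ0$, let $(\hat A_N,\hat\eta_N)$ be any minimizer of
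\begin{equation}\label{eq:crit}
\frac1N\sum_{t=1}^N\varepsilon^\top(t,A,\eta)S\varepsilon(t,A,\eta)+N^{-1/3}d(A)
\end{equation}
over the model set. A minimizer exists because $d$ is lower semicontinuous. Penalties of this kind are classical in order estimation \cite{HD}.

\section{Consistent identification}\label{sec:cons}
We first show that the data determine $T_{yr}$ and then that $T_{yr}$ determines the network. Consistency follows from these two facts.

\subsection{Data informativity}
Recall that $r$ is persistently exciting of order $k$ if the block matrix $[\Eb\,r(t-i)r^\top(t-j)]_{i,j=0}^{k-1}$ is positive definite. The next statement is the usual open-loop argument \cite{Lj}.

\begin{proposition}[Data informativity]\label{prop:inf}
Let $r$ be persistently exciting of order $2n\bar L$ and let $A,A'\in\Theta$. If, for some $\eta$,
\[
\Eb\,\big\|H^{-1}(q,\eta)[T_{yr}(A)-T_{yr}(A')]r(t)\big\|^2=0,
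\]
then $T_{yr}(A)=T_{yr}(A')$.
\end{proposition}
\begin{proof}
Apply the stable filter $\chi_A\chi_{A'}H$. It follows that $\chi_A\chi_{A'}[T_{yr}(A)-T_{yr}(A')]r$ has zero power. The filter acting on $r$ is a polynomial in $q^{-1}$ of degree less than $2n\bar L$, so it vanishes.
\end{proof}

\subsection{Network identifiability}
The tangent space $\cT_\sigma$ of $\cA_\sigma$ consists of the symmetric polynomial matrices $\Delta$ that are supported on $G$ and the diagonal and that obey the degree bounds in the first row below. The second row defines a larger space $\cT_\sigma^+$.
\[
\begin{array}{c|ccc}
&\{j,k\}\in G& j=k\leq m& j=k>m\\ \hline
\cT_\sigma& n_{jk}& n& n-1\\
\cT_\sigma^+& n_{jk}+1& n+1& n-1
\end{array}
\]
The derivative of $T$ in the direction $\Delta$ is $-\Xi^\top\Delta\Xi$.

\begin{definition}[Rank condition]\label{def:rank}
The structure $\sigma$ satisfies the rank condition if, for at least one $A\in\cA_\sigma$, the linear map $\Delta\mapsto\Xi^\top\Delta\Xi$ is injective on $\cT_\sigma^+$.
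\end{definition}

After multiplication by $(\det A)^2$, this is a column rank test on a matrix whose size is polynomial in $n$ and $L$. If it holds at one point, then it holds on a Zariski open set defined over $\Q$, and hence at all generic points. Without hidden nodes it always holds, since $\Xi$ is then invertible.

Two lemmas are needed. A set $\cN$ of nodes is \emph{linked} to $\cI$ if there are $|\cN|$ vertex disjoint paths from $\cN$ to $\cI$, where paths of length zero are allowed. The first lemma is the symmetric version of a familiar relation between paths and generic rank \cite{HGB}.

\begin{lemma}[Linked nodes]\label{lem:link}
If $\cN$ is linked to $\cI$ and $A\in\cA_\sigma$ is generic, then the rows $\xi_j$, $j\in\cN$, are linearly independent over $\C(s)$. If $G$ is connected, then no entry of $A^{-1}$ is zero.
\end{lemma}
\begin{proof}
Set the couplings on the paths equal to one and all others equal to zero. The submatrix of $A^{-1}$ between the initial and the final nodes of the paths is then diagonal. Its diagonal entries are, up to sign, the reciprocal determinants of the path blocks. This minor is therefore not identically zero on $\cA_\sigma$. The second statement follows in the same way from a single path.
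\end{proof}

The second lemma uses adapted coordinates on $\cA_\sigma$. Write
\begin{align*}
a_{jj}&=\mu_j\big(s^n+\alpha_{j1}s^{n-1}+\dots+\alpha_{jn}\big),\\
b_j&:=\big(1+\alpha_{j1}s^{-1}+\dots+\alpha_{jn}s^{-n}\big)^{1/2}=1+O(s^{-1}),\\
c_{jk}&:=\big[a_{jk}/(b_jb_k)\big]_+\qquad(j\neq k).
\end{align*}
Then $c_{jk}$ has the same degree as $a_{jk}$, and
\begin{equation}\label{eq:ac}
a_{jk}=[c_{jk}b_jb_k]_+ .
\end{equation}
Thus $A\leftrightarrow(\mu,c,\alpha)$ is a change of coordinates that is polynomial over $\Q$ in both directions. The \emph{sheet} of $A$ is the set of matrices with the same $\mu$ and $c$. It is parametrized by $\alpha\in\C^{nL}$. Put $\langle\alpha\rangle:=\max_{j,\ell}|\alpha_{j\ell}|^{1/\ell}$.

\begin{lemma}[Sheets]\label{lem:sheet}
The following statements hold.
\begin{enumerate}
\item $\langle\alpha\rangle\leq C(1+\langle\chi_A\rangle)$, uniformly for $(\mu,c)$ in compact sets.
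\item If $G$ is connected, then there is a nonempty Zariski open set $\mathcal{U}\subset\cA_\sigma$, defined over $\Q$, with the following property. For $A\in\mathcal{U}$, the entry $T_{11}$ has $nL$ distinct poles, and no other matrix on the sheet of $A$ has the same $T_{11}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Otherwise there is a sequence along which $(\mu,c)$ converges and $\tau:=\langle\alpha\rangle$ satisfies $(1+\langle\chi_A\rangle)/\tau\to0$. The coefficient of $s^{-\ell}$ in $b_jb_k$ is at most $C\tau^\ell$ in modulus. By \eqref{eq:ac}, the off-diagonal entries of $\tau^{-n}A(\tau s)$ therefore tend to zero. Along a subsequence, its diagonal entries tend to $\mu_jp_j$, where the $p_j$ are monic and not all equal to $s^n$. However, $\prod_jp_j=\lim\tau^{-nL}\chi_A(\tau s)=s^{nL}$, a contradiction.

2) By Chevalley's theorem, the matrices with the stated property form a constructible set defined over $\Q$. It suffices to show that this set has a Euclidean interior point.

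Fix a monic polynomial $\chi^*$ with $nL$ distinct roots. For $\mu=\mathbf{1}$ and $c=0$, the equation $\chi_A=\chi^*$ has one solution $\alpha^\pi$ for every assignment $\pi$ of the roots to the nodes, with $n$ roots per node. The Jacobian with respect to $\alpha$ is nonsingular at these solutions, because the factors $a_{jj}$ are pairwise coprime. By the implicit function theorem, they extend to holomorphic solutions $\alpha^\pi(\mu,c,\chi)$ of $\chi_A=\chi$ near $(\mathbf{1},0,\chi^*)$. By part 1), there are no other solutions in a small enough neighborhood of this point.

Choose a spanning tree of $G$ and distinct integers $h(j)$ that increase along the tree away from node $1$, with $h(1)=0$. Take $\mu=\mathbf{1}$ and $\chi=\chi^*$. Put $c_{jk}=\epsilon^{|h(j)-h(k)|}$ on the tree and $c_{jk}=0$ elsewhere, so that $a_{jk}=c_{jk}$.

Suppose that $\pi$ assigns the root $\lambda$ to node $j$, and let $K$ be the adjugate of $A(\lambda)$ on the branch $\pi$. It is symmetric and has rank at most one, so $K_{11}K_{jj}=K_{1j}^2$. As $\epsilon\to0$, the entry $K_{jj}$ has a nonzero limit. Since the couplings form a tree, $K_{1j}$ equals $\pm\epsilon^{h(j)}$ times the principal minor of $A(\lambda)$ outside the path from $1$ to $j$. This minor also has a nonzero limit. Hence
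\[
\operatorname{Res}_\lambda T_{11}=\epsilon^{2h(j)}\big(\gamma+o(1)\big),\qquad\gamma\neq0.
\]
The exponent determines $j$. For small $\epsilon\neq0$, the branches thus give pairwise different functions $T_{11}$, each with $nL$ poles. This remains true for all nearby $(\mu,c,\chi)$, which yields the required open set.
\end{proof}

We can now prove that the rank condition implies global uniqueness.

\begin{proposition}[Network identifiability]\label{prop:id}
Let $\sigma$ have a connected graph and satisfy the rank condition, and let $A^0\in\cA_\sigma$ be generic. Let $A'$ be a network matrix, of any size and structure, with
\[
T_{yr}(A')=T_{yr}(A^0),\qquad d(A')\leq d(A^0).
\]
Then $A'$ is equivalent to $A^0$.
\end{proposition}
\begin{proof}
The idea is to add a constant diagonal matrix to $A'$ and to follow the change of $A^0$ that reproduces the new response. This change turns out to be constant and diagonal as well, which matches the nodes of the two networks.

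Let $\sigma'$ be the structure of $A'$, with $L'$ nodes, and put $d=d(\sigma)$. Let $\varphi(A)$ be the vector of coefficients of $\chi_A$ and $\chi_AT$. This is a regular map defined over $\Q$, and it determines $T$. As $\cT_\sigma\subset\cT_\sigma^+$, its differential on $\cA_\sigma$ is injective at $A^0$.

\emph{Step 1: $A'$ is generic and $\varphi(A')=\varphi(A^0)$.}
By symmetry, $T_{yr}$ contains every entry of the first column of $T$. Whenever $T_{11}$ has $nL$ distinct poles, these are the roots of $\chi_A$, and the residues of $T$ are symmetric of rank one. As in the modal argument of \cite{DA},
\begin{equation}\label{eq:res}
\operatorname{Res}_\lambda T_{jk}=\operatorname{Res}_\lambda T_{j1}\,\operatorname{Res}_\lambda T_{k1}/\operatorname{Res}_\lambda T_{11},
\end{equation}
so that $T_{yr}$ determines $\varphi$. By Lemma~\ref{lem:sheet}, this applies to $A^0$.

Let $\mathbb{K}$ be the field generated by the coefficients of $T_{yr}(A^0)$, written in lowest terms with monic denominators. By \eqref{eq:res}, $\varphi(A^0)$ is algebraic over $\mathbb{K}$. By the Jacobian criterion, $d$ of its coordinates are algebraically independent. Thus $\mathbb{K}$ has transcendence degree at least $d$.

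The first column of $T$ has no zero entry by Lemma~\ref{lem:link}. Hence $\cI$ lies in a single connected component of the graph of $A'$. The free coefficients of this component generate a field that contains $\mathbb{K}$. Since $d(\sigma')\leq d$, the component is the whole graph, $d(\sigma')=d$, and $A'$ is generic in $\cA_{\sigma'}$. Lemma~\ref{lem:sheet} now applies to $A'$ too. Counting the poles of $T_{11}$ gives $L'=L$, and \eqref{eq:res} gives $\varphi(A')=\varphi(A^0)$.

\emph{Step 2: The equality extends to a neighborhood.}
The Zariski closures of $\varphi(\cA_\sigma)$ and $\varphi(\cA_{\sigma'})$ are irreducible and defined over $\Q$. By genericity, a polynomial over $\Q$ vanishes on either of them exactly when it vanishes at $\varphi(A^0)=\varphi(A')$. They are therefore the same variety, of dimension $d$. Its singular locus is a proper closed subset defined over $\Q$, so $\varphi(A^0)$ is a smooth point.

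By the inverse function theorem, there is a holomorphic map $\Psi$ from a neighborhood of $A'$ in $\cA_{\sigma'}$ to $\cA_\sigma$ with $\Psi(A')=A^0$ and $\varphi\circ\Psi=\varphi$. For constant $D=\operatorname{diag}(D_1,\dots,D_L)$, define
\[
A(D):=\Psi(A'+D).
\]
Restrict $D$ to a polydisc around $0$ on which $A(D)\in\mathcal{U}$ and the map of Definition~\ref{def:rank} is injective at $A(D)$.

\emph{Step 3: $A(D)$ stays on the sheet of $A^0$.}
If $B$ is diagonal and vanishes on $\cI$, then $A\Xi=E$ gives
\begin{equation}\label{eq:gauge}
\Xi^\top(BA+AB)\Xi=0
\end{equation}
for every network matrix $A$.

Fix $D$ and a node $j$. Write $A=A(D)$ and $\tilde A=A'+D$, let $\tilde\xi_j$ be row $j$ of $\tilde A^{-1}E$, and let $J$ be the diagonal matrix with a single one in position $j$. For $\ell=0,\dots,n$, put $\tilde\Delta_\ell=s^\ell J$, except that for hidden $j$ we put
\[
\tilde\Delta_n=s^nJ-\tfrac12(J\tilde A+\tilde AJ).
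\]
All these matrices lie in $\cT_{\sigma'}$. Let $\Delta_\ell\in\cT_\sigma$ be their images under the differential of $\Psi$. Then $\Delta_0=\partial A/\partial D_j$. The chain rule and \eqref{eq:gauge} give
\[
\Xi^\top\Delta_\ell\Xi=s^\ell\tilde\xi_j^\top\tilde\xi_j,\qquad\ell=0,\dots,n.
\]

For $\ell<n$, choose a constant diagonal matrix $B_\ell$, zero on $\cI$, such that
\[
s\Delta_\ell-\Delta_{\ell+1}-B_\ell A-AB_\ell
\]
has no term $s^n$ in its hidden diagonal entries. This matrix lies in $\cT_\sigma^+$ and is annihilated by $\Delta\mapsto\Xi^\top\Delta\Xi$. By the rank condition, it is zero. Multiplying by $s^{-\ell-1}$ and summing over $\ell$ yields
\[
\Delta_0=BA+AB+s^{-n}\Delta_n,\qquad B:=\sum_{\ell=0}^{n-1}s^{-\ell-1}B_\ell .
\]
Write $B=\operatorname{diag}(\beta_u)$, where $\beta_u=O(s^{-1})$, and $\partial=\partial/\partial D_j$. For $u\neq v$,
\begin{align*}
\partial a_{uu}&=2\beta_ua_{uu}+O(1),\\
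\partial a_{uv}&=(\beta_u+\beta_v)a_{uv}+O(s^{-1}).
\end{align*}
The first line shows that $\partial\mu_u=0$ and $\partial b_u/b_u=\beta_u+O(s^{-n})$. Since $\deg a_{uv}\leq n-1$, the second line then gives
\[
\partial\big(a_{uv}/(b_ub_v)\big)=O(s^{-1}),
\]
that is, $\partial c_{uv}=0$. As $j$ and $D$ were arbitrary, $A(D)$ has coordinates $(\mu^0,c^0,\alpha(D))$.

\emph{Step 4: $A(D)$ is affine in $D$.}
Consider the algebraic set
\[
\mathcal{Y}=\{(D,\alpha):\varphi(\mu^0,c^0,\alpha)=\varphi(A'+D)\}\subset\C^L\times\C^{nL}.
\]
By Lemma~\ref{lem:sheet}.2, its fiber over any $D$ in the polydisc is the single point $\alpha(D)$. By the identity theorem, the graph of $\alpha(\cdot)$ lies in one irreducible component of $\mathcal{Y}$. The projection of this component to $\C^L$ has one-point fibers over a Zariski dense set. In characteristic zero, such a map is birational. Hence $\alpha(\cdot)$ extends to a rational map whose graph lies in $\mathcal{Y}$.

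For $|s|\geq C(1+\|D\|)^{1/n}$, the matrix $A'(s)+D$ is strictly diagonally dominant. This bounds the roots of its determinant and gives $\langle\chi_{A'+D}\rangle\leq C(1+\|D\|)^{1/n}$. Lemma~\ref{lem:sheet}.1 now shows that
\[
|\alpha_{u\ell}(D)|\leq C(1+\|D\|)^{\ell/n}
\]
wherever $\alpha(D)$ is defined. A locally bounded rational function on $\C^L$ is a polynomial. Therefore $\alpha_{u\ell}$ is constant for $\ell<n$ and affine for $\ell=n$.

Only the $\alpha_{u\ell}$ with $\ell<n$ occur in \eqref{eq:ac}. Thus $A(D)=A^0+\Omega(D)$, where $\Omega(D)$ is diagonal, independent of $s$, and linear in $D$. Moreover,
\begin{equation}\label{eq:allD}
\varphi(A^0+\Omega(D))=\varphi(A'+D)\quad\text{for all }D.
\end{equation}

\emph{Step 5: Matching the nodes.}
In the equality of the polynomials $\chi$ contained in \eqref{eq:allD}, replace $(s,D)$ by $(\tau s,\tau^nD)$ and compare the leading terms in $\tau$:
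\[
\prod_u\big(s^n+\Omega_u(D)/\mu_u^0\big)=\prod_j\big(s^n+D_j/\mu_j'\big).
\]
By unique factorization, there is a permutation $\pi$ with $\Omega_u(D)=\mu_u^0D_{\pi(u)}/\mu'_{\pi(u)}$. Hence $\Omega(D)=P^\top DP$, where the only nonzero entries of $P$ are
\[
P_{\pi(u),u}=\pm\big(\mu_u^0/\mu'_{\pi(u)}\big)^{1/2}.
\]
The signs are still free. With $A''=P^\top A'P$ and $E''=P^\top E$, equation \eqref{eq:allD} gives
\begin{equation}\label{eq:allO}
E^\top(A^0+\Omega)^{-1}E=(E'')^\top(A''+\Omega)^{-1}E''
\end{equation}
for every constant diagonal $\Omega$.

Scaling $\Omega$ to infinity gives $E^\top\Omega^{-1}E=(E'')^\top\Omega^{-1}E''$. So $\pi$ fixes every instrumented node, and the signs on $\cI$ can be chosen such that $E''=E$. The hidden buffers equal one, so $P$ is a signed permutation and $A''$ is equivalent to $A'$.

Let $\xi_u$ and $\xi_u''$ be the rows of $(A^0)^{-1}E$ and $(A'')^{-1}E$. They agree for $u\in\cI$, by \eqref{eq:allO} at $\Omega=0$. Differentiating \eqref{eq:allO} with respect to $\Omega_u$ gives $\xi_u^\top\xi_u=(\xi_u'')^\top\xi_u''$, so $\xi_u''=\pm\xi_u$. Choose the remaining signs of $P$ such that $\xi''_u=\xi_u$ for all $u$. The second derivative with respect to $\Omega_u$ and $\Omega_v$ then gives
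\[
\big[(A^0)^{-1}-(A'')^{-1}\big]_{uv}\big(\xi_u^\top\xi_v+\xi_v^\top\xi_u\big)=0
\]
for all $u,v$. The second factor is nonzero, because $\xi_u$ and $\xi_v$ are nonzero by Lemma~\ref{lem:link}. Hence $A''=A^0$.
\end{proof}

Genericity is required of the true network only. The competitor $A'$ is arbitrary, and may even be complex or unstable.

\subsection{Consistency}
Propositions~\ref{prop:inf} and \ref{prop:id} lead to the main result.

\begin{theorem}[Consistency]\label{th:con}
Consider the system of Definition~\ref{def:sys}, where $A^0$ has structure $\sigma$, and the model set of Definition~\ref{def:set}. Suppose that:
\begin{enumerate}
\item $A^0\in\Theta$.
\item $r$ is persistently exciting of order $2n\bar L$.
\item The graph of $\sigma$ is connected, $\sigma$ satisfies the rank condition, and $A^0$ is generic.
\end{enumerate}
Then, with probability one, $\hat A_N$ is equivalent for all large $N$ to a matrix $\tilde A_N$ with structure exactly $\sigma$, and $\tilde A_N\to A^0$. If all off-diagonal coefficients of the matrices in $\Theta$ are nonpositive, as they are for nonnegative component values, then the equivalence is only a renumbering of the hidden nodes.
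\end{theorem}
\begin{proof}
Write $\varepsilon(t,A,\eta)=\delta(t,A,\eta)+\varepsilon(t,A^0,\eta)$ with
\[
\delta(t,A,\eta)=H^{-1}(q,\eta)[T_{yr}(A^0)-T_{yr}(A)]r(t).
\]
The first term is a filtered version of $r$ and the second of $e$. By compactness, the impulse responses of both filters are bounded by $C\varrho^k$ for some $\varrho<1$, uniformly over the model set. Hence $|\sum_{t\leq N}\delta^\top(t,A,\eta) S\varepsilon(t,A^0,\eta)|\leq CR_N$, where
\[
R_N:=\sum_{k,\ell\geq0}\varrho^{k+\ell}\Big\|\sum_{t=1}^Nr(t-k)e^\top(t-\ell)\Big\|.
\]
The Rademacher--Menshov inequality \cite[Ch.~IV]{Do} states that the largest partial sum of $M$ orthogonal random variables with bounded second moments has $L^2$ norm at most $C\sqrt M\log(2M)$. It applies to each entry of each inner sum. By Minkowski's inequality, the same bound holds for $\max_{N\leq M}R_N$. Chebyshev's inequality and the Borel--Cantelli lemma along $M=2^i$ give $R_N=O(N^{3/5})$ with probability one.

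Compare the values of \eqref{eq:crit} at $(\hat A_N,\hat\eta_N)$ and $(A^0,\hat\eta_N)$. With $\delta$ evaluated at the minimizer,
\[
\frac1N\sum_{t=1}^N\delta^\top S\delta+\frac{d(\hat A_N)-d(A^0)}{N^{1/3}}\leq O(N^{-2/5}).
\]
As $d$ takes nonnegative integer values, $d(\hat A_N)\leq d(A^0)$ for large $N$, and the first term tends to zero.

Let $(A^*,\eta^*)$ be a limit point of the minimizers. Along the corresponding subsequence, the impulse responses converge in $\ell^1$. Since $r$ is bounded and quasi-stationary, $\Eb\|\delta(t,A^*,\eta^*)\|^2=0$. Proposition~\ref{prop:inf} gives $T_{yr}(A^*)=T_{yr}(A^0)$, and lower semicontinuity gives $d(A^*)\leq d(A^0)$. By Proposition~\ref{prop:id}, $A^*$ is equivalent to $A^0$.

By compactness, $\hat A_N$ therefore has the correct size for large $N$, and there are equivalent matrices $\tilde A_N\to A^0$. Every nonzero coefficient of $A^0$ is eventually nonzero in $\tilde A_N$. The bound $d(\tilde A_N)\leq d(A^0)$ excludes additional edges and higher degrees.

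Finally, $G$ is connected and node $1$ keeps its sign. Any sign change of hidden nodes thus reverses the sign of some coupling. Under the last assumption of the theorem, this cannot occur for $A^*\in\Theta$.
\end{proof}

The estimator does not use $\sigma$, since Condition 3 concerns the true network only. As usual for independently parametrized open-loop models \cite{Lj}, the noise model need not be correct. Physical component values follow from $\tilde A_N$ once the scale of each hidden node is fixed, for instance by its buffer.

\section{A graph-based test}\label{sec:graph}
This section verifies the rank condition by building the network outwards from $\cI$. An edge is called \emph{full} if $n_{jk}=n-1$. In \eqref{eq:msd}, the full edges are those that contain a damper.

\begin{definition}[Growth sequence]
Partition the hidden nodes into $U_1,\dots,U_p$, and put $V_0=\cI$ and $V_i=V_{i-1}\cup U_i$. Let $\cN_i$ be the set of neighbors of $U_i$ in $V_{i-1}$. The partition is a growth sequence if each $\cN_i$ is nonempty and each $U_i$ is one of the following:
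\begin{itemize}
\item a \emph{single node};
\item a \emph{matched block}, that is, a connected set of at least three nodes whose edges to $V_{i-1}$ are all full and form a perfect matching between $U_i$ and $\cN_i$.
\end{itemize}
For a single node, $\mathcal{F}_i\subset\cN_i$ is the set of nodes joined to it by a full edge, and $\cQ_i$ is the set of nonadjacent pairs in $\cN_i$ that meet $\mathcal{F}_i$. For a matched block, $\mathcal{F}_i$ and $\cQ_i$ are empty. The set $\cN_i^+$ consists of $\cN_i$ and all nodes of $V_{i-1}$ that are paired with a node of $U_i$ in some $\cQ_j$.
\end{definition}

The pairs in $\cQ_i$ are among the new edges that arise when $U_i$ is eliminated by Kron reduction.

\begin{proposition}[Graph condition]\label{prop:graph}
Let $n\geq2$. The structure $\sigma$ satisfies the rank condition if it has a growth sequence such that, for every $i$:
\begin{enumerate}
\item $\cN_i^+$ is linked to $\cI$ in the subgraph induced by $V_{i-1}$.
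\item Every node of $\mathcal{F}_i$ lies in a pair of $\cQ_i$ that belongs to no $\cQ_j$ with $j>i$.
\item If $U_i$ is a matched block, then no pair in any $\cQ_j$ joins $U_i$ to $\cN_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\cW_i$ be the space of symmetric polynomial matrices indexed by $V_i$ with the following degree bounds:
\begin{itemize}
\item $n+1$ on the instrumented diagonal;
\item $n$ on full edges;
\item $n-1$ on the hidden diagonal, on the other edges, and on the pairs in $\bigcup_{j>i}\cQ_j$.
\end{itemize}
All other entries are zero. We show by induction that $\Delta\mapsto\Xi^\top\Delta\Xi$ is injective on $\cW_i$ for a generic network on $V_i$. This suffices because $\cT_\sigma^+\subset\cW_p$. For $i=0$, the matrix $\Xi$ is invertible.

\emph{Weak coupling.} Write $V=V_{i-1}$ and $U=U_i$. Take generic blocks $A_V$, $A_U$, and $W$, and consider
\[
A_\epsilon=\begin{bmatrix}A_V&\epsilon W^\top\\ \epsilon W&A_U\end{bmatrix},\qquad
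\Delta=\begin{bmatrix}\Delta_V&\Delta_W^\top\\ \Delta_W&\Delta_U\end{bmatrix}.
\]
With $Z=-A_U^{-1}W$, the matrix $A_\epsilon^{-1}E$ has the blocks
\[
\Xi_\epsilon=(A_V+\epsilon^2W^\top Z)^{-1}E\quad\text{and}\quad\epsilon Z\Xi_\epsilon .
\]
For $\epsilon\neq0$, the factor $\epsilon$ in the second block can be absorbed in $\Delta$, because $\cW_i$ is invariant under constant diagonal congruences. After clearing denominators, the resulting linear map is polynomial in $\epsilon$. It therefore suffices to prove injectivity at $\epsilon=0$. There a kernel element satisfies
\begin{gather}
\Xi_0^\top(\Delta_V+\Pi)\Xi_0=0,\label{eq:ker}\\
\Pi:=\Delta_W^\top Z+Z^\top\Delta_W+Z^\top\Delta_UZ.\nonumber
\end{gather}
The matrix $\Pi$ is supported on $\cN_i^+\times\cN_i^+$, is $O(s^{n-1})$, and can have poles only at roots of $\det A_U$. By genericity, these roots are transcendental over the coefficients of $A_V$ and $W$. By Condition 1 and Lemma~\ref{lem:link}, $\Xi_0$ is thus finite at each of them, and its rows in $\cN_i^+$ have a right inverse that is finite there. Applying this inverse on both sides of \eqref{eq:ker} shows that $\Pi$ has no poles. So $\Pi$ is a polynomial of degree at most $n-1$.

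\emph{Single node.} Here $A_U=a$ is a scalar with $n$ simple roots, and
\[
\Pi=-\frac{\Delta_W^\top W+W^\top\Delta_W}{a}+\frac{\Delta_UW^\top W}{a^2}.
\]
The row $W$ is nonzero at each root of $a$. The absence of double poles forces $\Delta_U$ to vanish at $n$ points, so $\Delta_U=0$. The absence of simple poles then forces $\Delta_W$ to vanish at these points. Hence $\Delta_W=a\gamma$ for a constant row $\gamma$ supported on $\mathcal{F}_i$, and
\[
\Pi=-\gamma^\top W-W^\top\gamma .
\]
By the definition of $\cQ_i$, we have $\Delta_V+\Pi\in\cW_{i-1}$. The induction hypothesis gives $\Delta_V+\Pi=0$.

For $l\in\mathcal{F}_i$, take a pair $\{j,l\}$ as in Condition 2. The corresponding entry of $\Delta_V$ is zero, so $\gamma_lW_j+\gamma_jW_l=0$. The generic polynomials $W_j$ and $W_l$ are not proportional, since $\deg W_l=n-1\geq1$. Thus $\gamma_l=0$. Hence $\gamma=0$ and $\Delta=0$.

\emph{Matched block.} Put $g=A_U^{-1}$. Identify $\cN_i$ with $U$ through the matching and restrict $W$ to the columns in $\cN_i$, so that $W=\operatorname{diag}(W_j)$ with $\deg W_j=n-1$.

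Let $\Delta'$ consist of the columns of $\Delta_W$ in $\cN_i^+\setminus\cN_i$. The corresponding block $-(\Delta')^\top gW$ of $\Pi$ is polynomial, and $W$ is invertible at the poles of $g$. So $(\Delta')^\top g$ has no poles. It is strictly proper, and hence $\Delta'=0$.

By Condition 3, the remaining columns of $\Delta_W$ form a diagonal matrix. Write it as $W\rho$ with $\rho=\operatorname{diag}(\rho_j)$. Restricting $\Pi$ to $\cN_i\times\cN_i$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma:=W^{-1}\Pi W^{-1}=g\Delta_Ug-\rho g-g\rho .
\end{equation}
The first expression shows that $\Gamma$ is strictly proper and has poles only at the roots $\nu_{j1},\dots,\nu_{j,n-1}$ of the polynomials $W_j$. These roots are distinct, and $g$ is finite there. Let $\rho_{jk}$ be the residue of $\rho_j$ at $\nu_{jk}$.

For $j\neq l$, we have $g_{jl}=O(s^{-n-1})$. Moreover, $\rho=O(s)$ and $g\Delta_Ug=O(s^{-n})$. Hence $\Gamma_{jl}=O(s^{-n})$, and the residues of $s^\ell\Gamma_{jl}$ sum to zero for $\ell=0,\dots,n-2$:
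\begin{equation}\label{eq:mom}
\sum_{k=1}^{n-1}\big[\nu_{jk}^\ell g_{jl}(\nu_{jk})\rho_{jk}+\nu_{lk}^\ell g_{jl}(\nu_{lk})\rho_{lk}\big]=0 .
\end{equation}
This is a linear system in the $\rho_{jk}$ whose matrix is rational in the roots $\nu_{jk}$. As $U$ is connected, no $g_{jl}$ is zero, by Lemma~\ref{lem:link}. To compute the generic rank, specialize $\nu_{jk}=\nu_k$ for all $j$, where the $\nu_k$ are distinct and all $g_{jl}(\nu_k)$ are finite and nonzero. Inverting a Vandermonde matrix reduces \eqref{eq:mom} to $\rho_{jk}+\rho_{lk}=0$ for all $j\neq l$. Since $|U|\geq3$, only the zero solution exists. The same then holds for the actual roots, which are algebraically independent over the coefficients of $A_U$.

Thus $\rho$ is polynomial. By \eqref{eq:Gamma}, $\Gamma$ has no poles, so $\Gamma=0$ and $\Delta_U=A_U\rho+\rho A_U$. The diagonal of $\Delta_U$ has degree at most $n-1$, which forces $\rho=0$. Therefore $\Delta_W=0$ and $\Delta_U=0$, and $\Delta_V=0$ by induction.
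\end{proof}

If no full edge meets a hidden node, the test is simple. It asks for an ordering of the hidden nodes in which the earlier neighbors of each node form a nonempty set that is linked to $\cI$ through earlier nodes.

\section{Examples}\label{sec:ex}
In each of the following families, one may excite node $1$ only and measure the nodes of $\cI$.

\begin{corollary}[Networks with few sensors]\label{cor:ex}
Let $n\geq2$. The rank condition holds in each of the following cases, so that Theorem~\ref{th:con} applies to generic $A^0$ under its Conditions 1 and 2.
\begin{enumerate}
\item $G$ is connected, no full edge meets a hidden node, and $\cI$ contains the end nodes of all edges outside some spanning tree. In particular, $2n_c+1$ instrumented nodes suffice for a graph with $n_c$ independent cycles and no full edges. One arbitrary node suffices for such a tree.
\item $G$ is grown from the complete graph on $\cI$ by joining each new node to $m$ arbitrary earlier nodes, and no full edge meets a hidden node.
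\item $G$ is the nearest-neighbor lattice on $\prod_{i=1}^\kappa\{1,\dots,L_i\}$ with $\kappa\geq2$, all edges are full, $L_i\geq k:=1+\kappa(\kappa+1)/2$ for all $i$, and $\cI=\{1,\dots,k\}^{\kappa-1}\times\{1\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
1) Add the hidden nodes one by one, each with at least one earlier neighbor. Every earlier neighbor of a hidden node $v$ has a path to $\cI$ through earlier nodes. Stopped at its first instrumented node, this path uses tree edges only. The paths of different neighbors lie in different components of the tree with $v$ removed, so they are disjoint.

2) Use the order of growth. After the first step, every intermediate graph is $m$-connected. By Menger's theorem, any $m$ of its nodes are linked to $\cI$. In the first step, the earlier neighbors are $\cI$ itself.

3) First complete $\cI$ to the cube $\{1,\dots,k\}^\kappa$, adding each layer as a matched block. Straight lines link the preceding layer to $\cI$. Then enlarge the current box by one layer at a time, always in a positive coordinate direction.

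Any set $\mathcal{S}$ of at most $k$ nodes on a face of the current box is linked to $\cI$ inside the box. To see this, delete fewer than $|\mathcal{S}|$ nodes. One of the lines through $\mathcal{S}$ perpendicular to the face remains intact. In every direction, some coordinate slice also remains intact, and so does one of the $k$ slices $x_1=1,\dots,x_1=k$. The union of the intact slices is connected, meets $\cI$, and meets the intact line. The claim follows from Menger's theorem.

To add a layer, name the directions such that it is added in direction $\kappa$, and let $\be_i$ be the unit vectors. Order the layer lexicographically, with the first coordinate running fastest. Its first three nodes form a matched block, and the others are added as single nodes.

The earlier neighbors of a single node $v$ are the lattice points $v-\be_i$. There are at least two, and they are pairwise nonadjacent. Each pair of them has coordinatewise maximum $v$, so it occurs in only one set $\cQ_j$. This gives Condition 2. Each pair also contains a node of the new layer, so the conditions for earlier layers are unaffected.

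The set $\cN^+$ of $v$ consists of points $v-\be_i$ and $v+\be_i-\be_j$ with $i<j$. There are at most $k-1$ of them. Move those in the new layer one step in direction $-\be_\kappa$. The resulting points are distinct and lie on a face of the box, which gives Condition 1.

For the matched block, $\cN^+$ consists of the three nodes below the block and the nodes below its neighbors in the layer. These are at most $3\kappa-2\leq k$ nodes of the face. A pair that joins the block to the face ends below a node outside the block. Hence Conditions 1 and 3 hold.
\end{proof}

For $n=2$, cases 1) and 2) describe spring-coupled masses with dampers to the ground, or linearized swing equations with grounded nodes. Case 3) has a spring and a damper on every edge. It needs $4$ sensors in dimension two and $49$ in dimension three, however large the lattice is. The estimator is not told that the network is a lattice. The theorem of \cite{KV} requires a sensor at every node of these networks.

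\section{Discussion}\label{sec:disc}
We examine the rank condition, the number of sensors, and the remaining restrictions.

\subsection{The raised order}
The space $\cT_\sigma^+$ in Definition~\ref{def:rank} cannot be replaced by $\cT_\sigma$. Take $n=2$, $L=2$, $m=1$, and $a_{22}=s^2+10s+16$. The two choices
\begin{align*}
a_{11}&=s^2+4s+15,& a_{12}&=-(3s+9),\\
a_{11}&=s^2+4s+10,& a_{12}&=-(2s+1)
\end{align*}
have positive component values. They give the same $T^{-1}=a_{11}-a_{12}^2/a_{22}$, because $(3s+9)^2-(2s+1)^2=5a_{22}$. The poles and residues of $T^{-1}$ determine the network locally, but they fix $a_{12}$ at each root of $a_{22}$ only up to sign. The second solution therefore persists on an open set of component values. This is the smallest instance of the nonuniqueness in \cite{RE}.

The bound $d(A')\leq d(A^0)$ in Proposition~\ref{prop:id} cannot be dropped either. Every orthogonal transformation of the hidden node signals preserves $T$. The penalty in \eqref{eq:crit} excludes these denser models.

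\subsection{The number of sensors}
A count of parameters gives a lower bound on $m$.

\begin{proposition}[Necessary instrumentation]
If only finitely many matrices in $\cA_\sigma$ share $T_{yr}$ with a generic one, then
\[
\sum_{\{j,k\}\in G}(n_{jk}+1)\leq n\Big(mL-\frac{m(m+1)}2\Big).
\]
\end{proposition}
\begin{proof}
By assumption, the image of $A\mapsto T$ has dimension $d(\sigma)$. The matrix $T^{-1}$ is the Schur complement of the hidden block of $A$. Its polynomial part has at most $m+nm(m+1)/2$ free coefficients. On a dense open set, its strictly proper part has at most $n(L-m)$ poles, all simple, with symmetric residues of rank at most one. Each pole contributes at most $m+1$ parameters. Comparing the total with $d(\sigma)$ gives the bound.
\end{proof}

Hence large lattices in Corollary~\ref{cor:ex}.3 need at least $\kappa$ instrumented nodes. Large networks in Corollary~\ref{cor:ex}.2 with all couplings of order $n-2$ need at least $m(n-1)/n$. For these networks, $m$ is optimal within a factor of two, and exactly optimal if $n>m$.

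\subsection{Restrictions}
Theorem~\ref{th:con} does not contain every case of \cite{KV}. Under full measurement, that paper also treats nongeneric component values and unknown input filters, and it estimates $F$. Here $F$ is not estimated, and genericity requires that all components in \eqref{eq:xy}, including those to the ground, are present. The rank condition is proved to be sufficient, and we do not claim that it is necessary. Finally, the theorem concerns a global minimizer of a nonconvex criterion. It gives neither an efficient algorithm nor a bound on the variance, which can be large for components far from the sensors.

\section{Conclusion}\label{sec:conc}
Consistent identification of a diffusively coupled network does not require access to every node. For connected networks with generic component values, a common node order, couplings of lower order, and one node that is both measured and excited, a linear rank test guarantees global identifiability among all networks with no more parameters. A penalized prediction error method then recovers the number of nodes, the topology, and the dynamics, up to the numbering and scale of the hidden nodes. A graph condition verifies the test for several families of arbitrarily large networks with one excitation and a bounded number of sensors.

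\end{document}
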